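\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Non-indexability in\\ Stochastic Appointment Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with independent random durations must be ordered and given appointments on one server, at a cost for idle time and delay. Jafarnia-Jahromi and Jain showed that no index of individual jobs always gives the best order for the $l_1$-type or the $l_2$-type cost. Their proof uses a numerically evaluated counterexample for each cost. We give one short proof for both, with no numerical computation. It rests on the observation that, in a tight schedule, an overrun is paid for at every later appointment, while a no-show is paid for once. The proof covers all positive weights on idle time and delay, and in fact every continuous coercive penalty that vanishes only at zero. It also shows that no index is within a constant factor of optimal.
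\end{abstract}

\section{Introduction}

Clinics and operating rooms must announce start times before they know how long each service will take. They would like a simple rule for deciding who goes first.

\medskip
\noindent\textit{Problem Statement:} One server processes $n$ jobs whose durations are independent and have known distributions. No job may start before its appointment, so an early finish causes idle time and a late finish causes delay. The \textit{scheduling} problem is to minimize the expected cost of these over the appointment times, for a given order. The \textit{sequencing} problem is to minimize over the order as well.

\medskip
An \emph{index} assigns a number, such as the variance, to each job, and the jobs are then served in increasing order of this number. \textit{Can such a rule always be optimal?} Jafarnia-Jahromi and Jain \cite{JJ} showed that it cannot, for the $l_1$-type and $l_2$-type costs. They first reduce the question to one candidate index for each cost. For each candidate they then construct two continuous distributions with equal index, and compare the optimal costs of two orders of three jobs. The four optimal costs are reported as decimal approximations, and the $l_1$ example has equal weights on idle time and delay.

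The difficulty in checking such a counterexample is the optimization over appointment times. We avoid it by using jobs that are almost deterministic. A good schedule must then be close to the obvious one, and the leading term of its cost can be found by counting. The contributions are the following.
\begin{itemize}
\item One construction, with two-point durations, proves non-indexability for both costs and all weights (Theorem~\ref{thm:main}). No candidate index is needed, and no optimal schedule is computed.
\item The same construction shows that every index has an unbounded approximation ratio (Corollary~\ref{cor:ratio}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. The whole proof is in Section~\ref{sec:proof}, and the approximation bound is in Section~\ref{sec:bound}. Section~\ref{sec:num} works out an instance exactly, and Section~\ref{sec:end} concludes.

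\section{Literature Review}\label{sec:lit}

We mention only the closest work; \cite{JJ,KMO} give fuller accounts. Our proofs use none of these results.

\paragraph{Sequencing.}
The problem goes back to Weiss \cite{We}, who treated two jobs. According to an early arXiv version of \cite{JJ}, he also gave a three-job counterexample to his two-job rule. Experiments have supported ordering by variance \cite{DVV} and by the newsvendor cost \cite{MMZK}. Kong et al.\ \cite{KLTZ} showed that the variance rule can fail, and that the number of jobs and the shape of the distributions both matter. The plan of excluding all indices by setting a two-job instance against a three-job instance is that of \cite{JJ}, and we keep it.

De Kemp, Mandjes and Olver \cite{KMO} studied the approximation ratio of the variance rule. Their Example~2.2 uses rare deviations to show that this ratio is unbounded. Their Example~3.1, for slots equal to the mean durations, beats the rule by moving forward a job whose duration occasionally drops to zero. Our no-show jobs are of that kind. In their Section~5 they also show that, with optimal appointment times, the rule can fail even for durations that are comparable in the dilation order.

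\paragraph{Scheduling.}
For a fixed order and piecewise linear costs, appointment times can be computed by stochastic programming \cite{DG}, discrete convexity \cite{BQ} or sample average approximation \cite{JJ}. We need only the first-order term of the optimal cost when deviations are rare. Keeping only the outcomes with at most one rare event is a standard device, familiar from light-traffic analysis of queues \cite{RS}.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{JJ}. Let $\mathbf X=(X_1,\dots,X_n)$ be independent nonnegative durations, listed in order of service. The first job starts at time $0$. A schedule $\mathbf s=(s_2,\dots,s_n)$, with $0\le s_2\le\dots\le s_n$, gives the appointments of the others. The end times are
\begin{equation}\label{eq:E}
E_1=X_1,\qquad E_i=\max(E_{i-1},s_i)+X_i .
\end{equation}
The realized cost and the optimal expected cost of this order are
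\begin{align*}
C(\mathbf s,\mathbf X)&=\sum_{i=2}^n g(E_{i-1}-s_i),\\
V(\mathbf X)&=\inf_{\mathbf s}\,\mathbb E[C(\mathbf s,\mathbf X)].
\end{align*}
Throughout, $g:\mathbb R\to[0,\infty)$ is continuous, vanishes exactly at $0$, and is coercive, meaning that $g(t)\to\infty$ as $|t|\to\infty$. In particular, $C$ is continuous in $\mathbf s$, and $g(t)\to0$ forces $t\to0$.

\begin{exmp}
The $l_1$-type cost has $g(t)=\beta t^++\alpha(-t)^+$, where $\alpha,\beta>0$ and $t^+=\max(t,0)$. The $l_2$-type cost has $g(t)=t^2$. Both satisfy the conditions above.
\end{exmp}

\section{Sequencing Problem}

\subsection{Non-indexability}\label{sec:proof}

\begin{defn}[\cite{JJ}]
An \emph{index} is a map $I$ from nonnegative random variables to $\mathbb R\cup\{+\infty\}$. An order of jobs is \emph{valid} if $I$ is nondecreasing along it. The index is \emph{optimal} if, for every set of $n\ge2$ independent jobs, every valid order minimizes $V$ over all orders of those jobs.
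\end{defn}

By coercivity, we can fix $b>0$ so that
\[
p:=g(1)\quad\text{and}\quad q:=g(-b)\quad\text{satisfy}\quad 0<p<q .
\]
Each of our jobs lasts $b$ with probability $1-\eps$. With probability $\eps$ it \emph{deviates}, according to its type:
\begin{itemize}
\item a job of type A \emph{overruns} and lasts $b+1$;
\item a job of type B is a \emph{no-show} and lasts $0$.
\end{itemize}

\begin{prop}\label{prop:count}
Fix a sequence of $n$ types, and let $\mathbf X$ consist of independent jobs of these types. For $i<n$, put $w_i=(n-i)p$ if job $i$ has type A, and $w_i=q$ if it has type B. Then
\[
\lim_{\eps\downarrow0}\frac{V(\mathbf X)}{\eps}=W:=w_1+\dots+w_{n-1}.
\]
\end{prop}

\begin{proof}
Let $\mathbf x^0$ be the outcome in which no job deviates, and $\mathbf x^i$ the outcome in which only job $i$ does. Let $\mathbf s^0$ be the tight schedule, $s^0_i=(i-1)b$. Under $\mathbf s^0$, the outcomes $\mathbf x^0$ and $\mathbf x^n$ cost nothing. For $i<n$, an overrun of job $i$ delays each of the $n-i$ later jobs by $1$, whereas a no-show causes one idle period of length $b$ and no delay. Thus $C(\mathbf s^0,\mathbf x^i)=w_i$. The finitely many remaining outcomes have probability $O(\eps^2)$, so
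\begin{equation}\label{eq:up}
V(\mathbf X)\le \eps W+O(\eps^2).
\end{equation}

For the lower bound, take a schedule $\mathbf s^\eps$ whose expected cost is at most $V(\mathbf X)+\eps^2$. Since $C\ge0$,
\begin{multline}\label{eq:low}
V(\mathbf X)+\eps^2\ \ge\ (1-\eps)^n\,C(\mathbf s^\eps,\mathbf x^0)\\
+\eps(1-\eps)^{n-1}\sum_{i=1}^{n-1}C(\mathbf s^\eps,\mathbf x^i).
\end{multline}
By \eqref{eq:up} the left side tends to $0$, so $C(\mathbf s^\eps,\mathbf x^0)\to0$. Hence, in the outcome $\mathbf x^0$, each gap $E_{i-1}-s^\eps_i$ tends to $0$. Starting from $E_1=b$, induction in \eqref{eq:E} gives $s_i^\eps\to(i-1)b$ and $E_i\to ib$. So $\mathbf s^\eps\to\mathbf s^0$, and $C(\mathbf s^\eps,\mathbf x^i)\to w_i$ by continuity. Drop the first term on the right of \eqref{eq:low} and divide by $\eps$ to get $\liminf V(\mathbf X)/\eps\ge W$.
\end{proof}

\begin{thm}\label{thm:main}
For every $g$ as in Section~\ref{sec:model}, no index is optimal. In particular, this holds for the $l_1$-type cost with any $\alpha,\beta>0$, and for the $l_2$-type cost.
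\end{thm}

\begin{proof}
Take independent jobs $A$ of type A and $B,B'$ of type B. Proposition~\ref{prop:count} gives these limits:
\[
\begin{array}{c|cccc}
\text{order}&A,B&B,A&B,A,B'&A,B,B'\\ \hline
W&p&q&p+q&2p+q
\end{array}
\]
Since $0<p<q$, we can fix $\eps>0$ so small that
\begin{align*}
V(A,B)&<V(B,A),\\
V(B,A,B')&<V(A,B,B').
\end{align*}
Let $I$ be any index. As $B$ and $B'$ have the same distribution, we may name them so that $I(B)\le I(B')$. If $I(B)\le I(A)$, the order $(B,A)$ is valid but not optimal. Otherwise, the order $(A,B,B')$ is valid but not optimal.
\end{proof}

\begin{rem}
The proof shows that no fixed ranking of $A,B,B'$ is right for both instances. Breaking ties by a second index therefore does not help.
\end{rem}

\subsection{A bound on the loss of any index}\label{sec:bound}

With more jobs, the same comparison gives an arbitrarily large gap.

\begin{cor}\label{cor:ratio}
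For every index $I$ and integer $r\ge2$, some set of at most $2r^3$ jobs has a valid order that costs more than $r/2$ times as much as the best order.
\end{cor}

\begin{proof}
By the intermediate value theorem, choose $b$ with $q=rp$. Take $r^2$ jobs of type A and $r^3$ jobs of type B, all independent. If the type A jobs all come first, each has at least $r^3$ successors, so $W\ge r^5p$. If they all come last,
\[
W=r^3q+\binom{r^2}{2}p<\frac32\,r^4p .
\]
By Proposition~\ref{prop:count}, we can fix $\eps$ so small that the first arrangement costs more than $r/2$ times as much as the second, and also $V(B,A)>(r/2)V(A,B)$ for a pair of jobs with one of each type. If $I(B)\le I(A)$ for some such pair, use that pair. Otherwise every valid order of the full set puts all type A jobs first, and we use the full set.
\end{proof}

\section{Numerical Results}\label{sec:num}

This section is only an illustration; it shows that $\eps$ need not be tiny. Take $b=2$ and $\eps=1/4$. Table~\ref{tab} lists the exact optimal costs. Both inequalities in the proof of Theorem~\ref{thm:main} hold in each row.

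\begin{table}[ht]
\centering
\caption{Exact values of $V$ for $b=2$, $\eps=1/4$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|cccc}
$g(t)$&$A,B$&$B,A$&$B,A,B'$&$A,B,B'$\\ \hline
$|t|$&$1/4$&$1/2$&$3/4$&$7/8$\\
$t^2$&$3/16$&$3/4$&$297/304$&$312/304$
\end{tabular}
\end{table}

To verify the entries, note that the best last appointment is a median (for $|t|$) or the mean (for $t^2$) of the preceding end time. This gives the two-job values. With three jobs, we may take $s_2$ between the two possible durations of the first job. Moving it outside that interval raises the first term of the cost and leaves the optimized second term unchanged.

For $(A,B,B')$, write $s_2=2+u$ with $0\le u\le1$. The costs for $|t|$ and $t^2$ are then
\[
\tfrac18(7+3u),\qquad
\tfrac{15}{16}+(u-\tfrac14)^2+\tfrac3{16}(1-u)^2 .
\]
For $(B,A,B')$, write $s_2=2-u$ with $0\le u\le2$. The costs are
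\[
\tfrac1{16}(11+11u+|1-u|),\quad
\tfrac{15}{16}+(u-\tfrac12)^2+\tfrac3{16}u^2 .
\]
Minimizing over $u$ gives the remaining entries.

\section{Conclusions}\label{sec:end}

We have reproved the non-indexability theorem of \cite{JJ} by counting the cost of rare deviations. The cost of a rare overrun grows with the number of jobs behind it, while a rare no-show costs the same in every position but the last. Which of the two jobs should go first therefore depends on the other jobs, and an index cannot take these into account. The argument uses nearly deterministic durations, so it does not address indexability within special families such as the exponential distributions, a question raised in \cite{JJ}.

\begin{thebibliography}{9}\small

\bibitem{JJ}
M.~Jafarnia-Jahromi and R.~Jain. Non-indexability of the stochastic appointment scheduling problem. \emph{Automatica}, 118:109016, 2020. arXiv:1708.06398.

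\bibitem{KMO}
M.~A. de Kemp, M.~Mandjes and N.~Olver. Performance of the smallest-variance-first rule in appointment sequencing. \emph{Operations Research}, 69(6):1909--1935, 2021. Numbering as in arXiv:1812.01467.

\bibitem{We}
E.~N. Weiss. Models for determining estimated start times and case orderings in hospital operating rooms. \emph{IIE Transactions}, 22(2):143--150, 1990.

\bibitem{DVV}
B.~Denton, J.~Viapiano and A.~Vogl. Optimization of surgery sequencing and scheduling decisions under uncertainty. \emph{Health Care Management Science}, 10(1):13--24, 2007.

\bibitem{MMZK}
F.~Mansourifard, P.~Mansourifard, M.~Ziyadi and B.~Krishnamachari. A heuristic policy for outpatient surgery appointment sequencing: newsvendor ordering. In \emph{Proc. International Conference on Industrial Engineering and Operations Management}, 2018.

\bibitem{KLTZ}
Q.~Kong, C.-Y. Lee, C.-P. Teo and Z.~Zheng. Appointment sequencing: why the smallest-variance-first rule may not be optimal. \emph{European Journal of Operational Research}, 255(3):809--821, 2016.

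\bibitem{DG}
B.~Denton and D.~Gupta. A sequential bounding approach for optimal appointment scheduling. \emph{IIE Transactions}, 35(11):1003--1016, 2003.

\bibitem{BQ}
M.~A. Begen and M.~Queyranne. Appointment scheduling with discrete random durations. \emph{Mathematics of Operations Research}, 36(2):240--257, 2011.

\bibitem{RS}
M.~I. Reiman and B.~Simon. Open queueing systems in light traffic. \emph{Mathematics of Operations Research}, 14(1):26--59, 1989.

\end{thebibliography}

\end{document}
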